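\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\widehat\mu_{\mathrm{DM}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{One Estimator for Tails and Symmetry: Minimax Optimal\\
Mean Estimation under Adversarial Contamination}
\author{Claude}
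\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an adversary modifies a fraction $\alpha$ of the samples, the best known estimator of the mean depends on the distribution. The trimmed mean exploits light tails, the Median-of-Means (MoM) exploits symmetry, and neither is optimal in both cases. We construct a single estimator, which receives only $\alpha$ and the confidence level, that is minimax optimal for every tail condition, for symmetric distributions, and for independent sums of the two kinds. Specifically, we determine the finite-sample minimax error, up to universal constants, for a signal with an arbitrary tail envelope observed in unknown symmetric noise of bounded variance. The tails of the noise turn out to be almost irrelevant. For a sub-Gaussian signal, the optimal asymptotic bias has order $\alpha\log(1/\alpha)/\log\log(1/\alpha)$, whereas existing bounds give $\sqrt\alpha$. Every MoM, trimmed mean and monotone M-estimator with fixed tuning is polynomially worse. If the noise is only conditionally symmetric given the signal, the optimal order becomes $\alpha^{2/3}$, and both MoM and the new estimator attain it. The upper bound extends to random vectors and arbitrary norms.
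\end{abstract}

\section{Introduction}

The Median-of-Means (MoM), the trimmed mean and M-estimators are the standard tools for estimating a mean from unreliable data. If the variance is finite and an adversary modifies a fraction $\alpha$ of the samples, all three attain the minimax error \cite{dJM,LM,Bhatt}. This error consists of a sampling term, which vanishes as the sample grows, and an asymptotic bias of order $\sqrt\alpha$.

Two properties of a distribution allow a smaller bias: light tails and symmetry. De Juan and Mazuelas \cite{dJM} showed that MoM uses the second much better than the first. It has bias $\alpha$ in a class of symmetric distributions, but no number of blocks gives less than $\alpha^{2/3}$ for sub-exponential distributions. They also showed that the number of blocks that is optimal for finite variance produces a bias of $\sqrt\alpha$ even for Gaussians. None of the three estimators in their comparison is shown to be optimal in all the classes considered, so the statistician has to know which property the data have.

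Previous work on adaptation concerns the tails. One trimmed mean is optimal under all moment assumptions \cite{OOR}, and related guarantees are available for the Lee--Valiant estimator \cite{LMSV} and in high dimension \cite{ORT}. Minsker \cite{Minsker} obtains the order $\alpha^{1-1/p}$ for $p\in(2,3]$ moments from the approximate symmetry of block means. Without contamination, MoM is optimal in a neighborhood of each distribution \cite{DLSV}. Separately, Huber-type estimators have bias $\alpha$ for heavy-tailed distributions that are assumed to be exactly symmetric \cite{NST,PPN}.

To our knowledge, no estimator has been shown to be optimal for both properties. Moreover, these results do not cover data that have each property only in part. Consider a bounded, skewed signal measured with symmetric noise of finite variance. The measurements are neither light-tailed nor symmetric, and the results above give only $\sqrt\alpha$.

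\begin{table}[h]
\centering
\caption{Order of the minimax asymptotic bias at unit scale. The estimator of this paper attains every row with the same parameters. ``Noise'' means independent symmetric noise of variance at most one.}
\label{tab}
\medskip
\begin{tabular}{lcl}
\toprule
Class & Optimal order & Previously attained by\\
\midrule
Finite $p$-th moment, $p>1$ & $\alpha^{1-1/p}$ & trimmed mean \cite{OOR}; MoM for $p\le2$ \cite{dJM}\\
Sub-exponential & $\alpha\log(1/\alpha)$ & trimmed mean \cite{LM}\\
Sub-Gaussian & $\alpha\sqrt{\log(1/\alpha)}$ & trimmed mean \cite{LM}\\
Symmetric, finite variance & $\alpha$ & Huber \cite{NST,PPN}; MoM in a subclass \cite{dJM}\\
Gaussian & $\alpha$ & median, e.g., \cite{CGR}\\
\midrule
$p$-th moment $+$ noise, $p>2$ & $\alpha^{1-1/p}$ & \\
Sub-exponential $+$ noise & $\alpha\log(1/\alpha)$ & \\
Sub-Gaussian $+$ noise & $\alpha\frac{\log(1/\alpha)}{\log\log(1/\alpha)}$ & \\
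Dependent noise (Section~\ref{sec:dep}) & $\alpha^{2/3}$ & \\
\bottomrule
\end{tabular}
\end{table}

This paper shows that the bias is governed by the tails that remain after an independent symmetric summand has been removed, and that this summand need not be known (see Table~\ref{tab}). Our contributions are the following.
\begin{itemize}
\item We introduce the \emph{deconvolved mean}. Its error is controlled by the most favorable way of writing the distribution as a signal plus independent symmetric noise. It tolerates $\alpha\le0.4$, is computed by linear programming, and has a multivariate version.
\item We prove a matching lower bound for every tail envelope of the signal and every noise level. One estimator is therefore minimax optimal in all these classes, with universal constants.
\item We prove that, for a bounded signal in symmetric noise, MoM and the trimmed mean have bias at least of order $\alpha^{2/3}$, and monotone M-estimators at least of order $\alpha^{4/5}$.
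\item We identify a heavy-tailed model in which the order $\alpha^{2/3}$ found in \cite{dJM} is minimax optimal and is attained by MoM. In this model the symmetric noise may depend on the signal.
\end{itemize}

Several ingredients come from earlier work. Delaigle and Hall \cite{DH} used the fact that symmetric noise multiplies a characteristic function by a real factor for density deconvolution. Bahmani \cite{Bahmani} estimated means from the empirical characteristic function, with a contamination term of order $\sqrt\alpha$; our concentration lemma adapts his. We select a scale by Lepski's method \cite{Lepski} in its interval form \cite{GN}, and we combine directions by intersecting slabs as in \cite{Minsker,LM}. The lower bounds use the two-point argument of \cite{CGR} and moment matching in the spirit of \cite{LNS}.

Section~\ref{sec:pre} states the problem and defines the estimator. Section~\ref{sec:main} establishes its optimality, Section~\ref{sec:sub} treats the classical estimators, and Section~\ref{sec:dep} treats dependent noise. Appendices~\ref{app:up} and~\ref{app:low} contain the proofs.

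\paragraph{Notations.}
We write $\|W\|_p=(\E|W|^p)^{1/p}$ and $\varphi_W(t)=\E e^{\ii tW}$. The mean of a distribution $P$ is $\mu_P$. A variable $S$ is symmetric if $S$ and $-S$ have the same law. Total variation distance and Kullback--Leibler divergence are $\TV$ and $\KL$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are positive and universal unless stated otherwise.

\section{Preliminaries}\label{sec:pre}

\subsection{Contamination model}
\begin{definition}
Let $X_1^*,\dots,X_n^*$ be i.i.d.\ copies of an integrable variable $X$ with mean $\mu$. Samples $X_1,\dots,X_n$ are \emph{$\alpha$-contaminated} if $X_l\ne X_l^*$ for at most $\alpha n$ indices. The attack may depend on all the clean samples and may be randomized.
\end{definition}
For a confidence parameter $\delta$, we set
\[
\eta=\frac{\log(4/\delta)}{n},\qquad \eps=\alpha+\eta .
\]
Throughout the paper, $0<\alpha\le0.4$, $\delta\le1/16$ and $\eta\le1/200$. Note that $\eta\ge1/n$, and that $\alpha<1/n$ covers clean data.

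\subsection{Minimax optimal mean estimators}
The minimax error $\cE(\cP)$ of a class $\cP$ is the infimum of the numbers $r$ for which some estimator satisfies $\P[|\widehat\mu-\mu_P|>r]\le\delta$ for every $P\in\cP$ and every attack. The term that persists as $n\to\infty$ is the asymptotic bias.

We measure the sampling error by the norm
\[
\kappa(W)=\inf\bigl\{\sqrt\eta\,\|W_1\|_2+\|W_2\|_1:\ W=W_1+W_2\bigr\},
\]
a variant of the error function of \cite{DLSV}. It depends only on the law of $|W|$ and is monotone in the stochastic order. Centering $W_1$ and $W_2$ gives $\kappa(W-\E W)\le2\kappa(W)$. Truncating at $\|W\|_p\eta^{-1/p}$ gives
\begin{equation}\label{eq:kappa}
\kappa(W)\le2\|W\|_p\,\eta^{1-1/p},\qquad 1\le p\le2,
\end{equation}
which is the usual optimal rate for i.i.d.\ data.

\subsection{The deconvolved mean}
At each scale $L$, the estimator looks for a concentrated distribution whose characteristic function agrees with that of the data up to a real factor. Let $M$ be the sample median, and put
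\[
q_*=\lceil\log_2(1/\eps)\rceil,\qquad
G=\eps\mathbb Z\cap[-\tfrac1{32},\tfrac1{32}],\qquad
a_j=\frac1n\sum_{l=1}^n e^{\ii j(X_l-M)/L}.
\]

\begin{definition}\label{def:fit}
A \emph{fit at scale $L$} consists of an order $q\in\{1,\dots,q_*\}$, a point $z\in G$, and the law of a $G$-valued variable $V$, such that the numbers $u_j=\E e^{\ii j(z+V)}$ satisfy:
\begin{enumerate}
\item[(F1)] $\E|16V|^q\le\eps$;
\item[(F2)] $|\Im(\bar a_ju_j)|\le8\eps j^3$ for $1\le j\le2q_*$;
\item[(F3)] for each $1\le j\le2q$ there is $h_j\in[1,2]$ such that the real and imaginary parts of $u_j-h_ja_j$ are at most $13\eps j^3$ in absolute value.
\end{enumerate}
\end{definition}

Condition (F2) says that the factor is nearly real. Condition (F3) says that it is bounded away from zero at the first $2q$ frequencies. A larger $q$ makes (F3) harder to satisfy and (F1) easier.

Set $T_L=M+L(z+\E V)$ for a fit at scale $L$, or $T_L=M$ if there is none. For dyadic $L\in2^{\mathbb Z}$, define the nested compact intervals
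\[
J_L=\bigcap_{L'\in2^{\mathbb Z},\ L'\ge L}\bigl[T_{L'}-K\eps L',\ T_{L'}+K\eps L'\bigr],
\]
where $K=70A+4$ and $A$ is the universal constant of Lemma~\ref{lem:kernel}. The \emph{deconvolved mean} $\dm$ is a point that lies in every nonempty $J_L$. All choices are made by fixed measurable rules, and our bounds hold for any such rules.

For fixed $(q,z)$, Definition~\ref{def:fit} is a linear feasibility problem in the $h_j$ and the probabilities of $V$. Each scale thus requires $O(\eps^{-1}\log(1/\eps))$ linear programs with $O(1/\eps)$ variables, and $1/\eps\le n$. If $D$ is the range of the data, then $z=V=0$ is a fit at every scale $L\ge D/\eps$. Descending from there, $O(1+\log(D/\tau))$ scales determine the estimate to precision $\tau\le D$.

\section{Optimality of the deconvolved mean for all tails and symmetric noise}\label{sec:main}

We first define the quantity that describes the bias. For $q\in[1,\infty]$, let $\Psi_q(u)=u^q$ if $0\le u<1$, and $\Psi_q(u)=u$ if $u\ge1$. This function is nondecreasing in $u$ and nonincreasing in $q$.

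\begin{definition}
For an integrable variable $Z\ge0$ and a number $s\ge0$, let
\[
b_\alpha(Z,s)=\alpha\cdot\inf\bigl\{\ell>0:\ \ell\ge s,\ \ \E\,\Psi_{\ell/s}(Z/\ell)\le\alpha\bigr\},
\]
with the convention $\ell/0=\infty$.
\end{definition}

For $s=0$ the condition reads $\E Z\,\I\{Z\ge\ell\}\le\alpha\ell$, which is the kind of tail bound that governs the trimmed mean \cite{LM}. In general,
\begin{align}
b_\alpha(Z,s)&\le\max\bigl\{\alpha^{1-1/p}\|Z\|_p,\ \alpha ps\bigr\}\quad\text{for every }p\ge1,\label{eq:bp}\\
b_\alpha(Z,s)&\le\max\bigl\{2b_\alpha(Z,0),\ \alpha s\log_2(2/\alpha)\bigr\}.\label{eq:b0}
\end{align}
The first inequality holds because $\Psi_q(u)\le u^p$ for $p\le q$. For the second, suppose $\E Z\,\I\{Z\ge\ell_0\}\le\alpha\ell_0$ and $\ell\ge\max\{2\ell_0,s\}$; then $\E\Psi_{\ell/s}(Z/\ell)\le2^{-\ell/s}+\alpha/2$.

\begin{theorem}\label{thm:main}
Suppose that $X$ has the law of $Y+S$, where $Y$ and $S$ are independent and integrable and $S$ is symmetric. Let $y_0\in\R$ and $s\ge\E|S|$. With probability at least $1-\delta$, under every attack,
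\[
|\dm-\mu|\le C\bigl(\kappa(X-\mu)+b_\alpha(|Y-y_0|,s)\bigr).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Appendix~\ref{app:main} contains the details. Take two fits at the same scale, with orders $q\ge q'$, and let $W$ be the difference of independent draws of $z+V$ and $z'+V'$. Condition (F3) for the first fit and (F2) for the second give $|\E\sin(jW)|\lesssim\eps j^3$ for $j\le2q$. We construct a sine polynomial $\sum_{j\le2q}c_j\sin(jx)$ that agrees with $x$ to order $q$ at the origin, with $\sum j^3|c_j|$ bounded independently of $q$. Together with (F1), it gives $|\E W|\lesssim\eps$. Thus all fits at scale $L$ produce the same estimate up to $O(\eps L)$, although they may remove different noises. Once $\eps L$ exceeds the claimed error, a discretization of the true signal is a fit. The intervals $J_L$ adapt to that unknown scale.
\end{proof}

Every distribution has such a decomposition, namely $S=0$. The estimator does not use the decomposition, so the bound holds for the best one. The noise enters the bias only through $\E|S|$. By \eqref{eq:b0}, it costs at most $O(\alpha s\log(1/\alpha))$, even if its variance is infinite.

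\subsection{Matching lower bounds for every tail envelope}

\begin{definition}
For an integrable $Z\ge0$ and $s\ge0$, the class $\cP(Z,s)$ consists of the laws of $Y+S$, where $Y$ and $S$ are independent, $S$ is symmetric with $\E S^2\le s^2$, and for some $y_0\in\R$,
\[
\P[|Y-y_0|>y]\le\P[Z>y]\quad\text{for all }y\ge0 .
\]
\end{definition}

The class $\cP(Z,0)$ expresses an arbitrary tail condition. The class $\cP(0,s)$ contains all distributions that are symmetric about their mean and have variance at most $s^2$.

\begin{theorem}\label{thm:minimax}
For every $Z$ and $s$,
\[
\cE\bigl(\cP(Z,s)\bigr)\asymp\kappa(Z)+s\sqrt{\frac{\log(4/\delta)}n}+b_\alpha(Z,s).
\]
The deconvolved mean attains this order for all pairs $(Z,s)$ simultaneously.
\end{theorem}

\begin{proof}[Sketch of proof]
Appendix~\ref{app:minimax} contains the details. The upper bound follows from Theorem~\ref{thm:main}. For the bias in the lower bound, one would like to move a mass of order $\alpha$ to distance of order $b_\alpha(Z,s)/\alpha$. The envelope may forbid this. In that case, Chebyshev extrapolation replaces the distant mass by a signed measure that respects the envelope and has the same first moments. After convolution with band-limited symmetric noise, the two perturbations differ by $O(\alpha)$ in total variation.
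\end{proof}

\subsection{Explicit rates}
In Table~\ref{tab}, the moment, sub-exponential and sub-Gaussian conditions mean, respectively, $\|Y-\E Y\|_p\le1$ for the given $p$, $\|Y-\E Y\|_p\le p$ for all $p\ge2$, and $\|Y-\E Y\|_p\le\sqrt p$ for all $p\ge2$.

\begin{corollary}\label{cor:rates}
As $\alpha\to0$, the first eight rows of Table~\ref{tab} give the order of the minimax asymptotic bias, and $\dm$ attains each of them.
\end{corollary}

\begin{proof}
Let $\lambda=\log(1/\alpha)$. For the upper bounds, combine Theorem~\ref{thm:main} with \eqref{eq:kappa} and \eqref{eq:bp}. Use a constant $Y$ in the symmetric and Gaussian rows, the given $p$ in the moment rows, and $p=\lambda$ in the light-tailed rows. The exception is a sub-Gaussian signal with noise. There, $p=4\lambda/\log\lambda$ gives $\alpha^{-1/p}\sqrt p=\lambda^{1/4}\sqrt p\lesssim p$.

For the lower bounds, if $Z=x$ with probability $\alpha$ and $Z=0$ otherwise, then $b_\alpha(Z,s)\ge\alpha x$. Apply Theorem~\ref{thm:minimax} with $x$ a small constant times $\alpha^{-1/p}$, $\lambda$ or $\sqrt\lambda$. The order $\alpha$ follows from the Gaussian pair in Appendix~\ref{app:minimax}. Finally, $b_\alpha(1,1)=\alpha\ell$ with $\ell^{-\ell}=\alpha$, so that $\ell\asymp\lambda/\log\lambda$.
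\end{proof}

Symmetric noise thus leaves the optimal order unchanged for polynomial and exponential tails, but increases it for sub-Gaussian tails. The increase already occurs for bounded signals. It also occurs when the noise law is known, since the two distributions in the lower bound share their noise.

\subsection{Random vectors}
Let $\|\cdot\|$ be any norm on $\R^d$, and let $\mathcal V$ be a countable dense subset of the dual unit sphere. For $v\in\mathcal V$, compute $T_L(v)$ from the samples $\langle v,X_l\rangle$, and set
\[
J_L=\bigl\{\theta\in\R^d:\ |\langle v,\theta\rangle-T_{L'}(v)|\le K\eps L'\ \text{ for all }v\in\mathcal V\text{ and all dyadic }L'\ge L\bigr\}.
\]
As before, $\dm$ is a point in every nonempty $J_L$. Let $\mathcal R_n=\E\|n^{-1}\sum_l\xi_l(X_l^*-\mu)\|$, where the $\xi_l$ are independent fair signs.

\begin{theorem}\label{thm:vector}
For each $v\in\mathcal V$, let $(Y_v,S_v,y_v,s_v)$ be a decomposition of $\langle v,X\rangle$ as in Theorem~\ref{thm:main}. With probability at least $1-\delta$, under every attack,
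\[
\|\dm-\mu\|\le C\Bigl(\mathcal R_n+\sup_v\kappa(\langle v,X-\mu\rangle)+\sup_vb_\alpha(|Y_v-y_v|,s_v)\Bigr).
\]
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:main}.
\end{proof}

For the Euclidean norm and covariance $\Sigma$, the first two terms are at most $\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\|\Sigma\|\eta}$, the dimension-free sub-Gaussian rate. The decomposition may vary with the direction, so some marginals may be light-tailed and others symmetric. We make no claim of computational efficiency for $d>1$.

\section{Sub-optimality of the classical estimators under symmetric noise}\label{sec:sub}

We now compare the standard estimators with the optimum in $\cP(1,1)$, where the signal is bounded and the noise has variance at most one. We use their population versions. For a distribution $Q$, MoM with block size $m$ is a median of the average of $m$ draws from $Q$. The trimmed mean at level $\beta\in[0,1/2)$ is the average of the quantile function of $Q$ over $(\beta,1-\beta)$. The M-estimator with nondecreasing score $\psi:\R\to\R$ is $\sup\{\theta:\int\psi(x-\theta)\,dQ(x)>0\}$, which includes the estimators of Huber and Catoni. The asymptotic bias of such a functional $T$ is
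\[
\operatorname{bias}(T)=\sup\bigl\{|T(Q)-\mu_P|:\ P\in\cP(1,1),\ \TV(P,Q)\le\alpha\bigr\},
\]
where $Q$ ranges over the distributions at which $T$ is defined.

\begin{theorem}\label{thm:classical}
There are $c,\alpha_0>0$ such that for all $\alpha\le\alpha_0$:
\begin{enumerate}
\item[(i)] every MoM and every trimmed mean has bias at least $c\alpha^{2/3}$;
\item[(ii)] every M-estimator with a nondecreasing score has bias at least $c\alpha^{4/5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:classical}.
\end{proof}

The parameters $m$, $\beta$ and $\psi$ may depend on $\alpha$ and on the class, but not on the data. The optimal order in $\cP(1,1)$ is $\alpha\log(1/\alpha)/\log\log(1/\alpha)$, so each family loses a power of $\alpha$. Part (ii) holds because an M-estimator that is accurate for two distributions with a common mean is also accurate for their mixture. The proof shows that admitting such mixtures raises the minimax bias to at least $c\alpha^{4/5}$.

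\section{Optimality of the MoM estimator for dependent symmetric noise}\label{sec:dep}

The size of a measurement error often depends on the quantity being measured. The next class allows such dependence.

\begin{definition}
For $B\ge1$, the class $\cP_{\mathrm{dep}}^B$ consists of the laws of $Y+S$, where $\Var Y\ge1/2$, $\E|Y-\E Y|^3\le B$, and the conditional law of $S$ given $Y$ is symmetric with $\E[S^2\mid Y]\le1$.
\end{definition}

\begin{theorem}\label{thm:dep}
With constants that depend only on $B$,
\[
\cE(\cP_{\mathrm{dep}}^B)\asymp\sqrt{\frac{\log(4/\delta)}n}+\alpha^{2/3}.
\]
The deconvolved mean attains this order. So does MoM with blocks of size $m=\lfloor\alpha^{-2/3}\rfloor$, provided that $\alpha\le c(B)$ and $\eta\le c(B)\alpha^{2/3}$. The lower bound holds even if $Y$ takes values in $\{-1,1\}$.
\end{theorem}

\begin{proof}
The upper bounds are in Appendix~\ref{app:depup}, and the lower bound is in Appendix~\ref{app:deplow}.
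\end{proof}

For a bounded signal and noise of finite variance, there are therefore three different orders. The optimal bias is nearly linear in $\alpha$ for independent symmetric noise, $\alpha^{2/3}$ for conditionally symmetric noise, and $\sqrt\alpha$ for noise that is merely centered. The exponent $2/3$, which appears in \cite{dJM} as a limitation of MoM, is in the second case a limitation of all estimators. The upper bound for MoM does not follow from the Berry--Esseen theorem, because $X$ need not have any moment beyond the second.

\section{Conclusion}
Optimal estimation under adversarial contamination does not require a choice between light tails and symmetry. The deconvolved mean is minimax optimal for every tail envelope and every level of independent symmetric noise, including classes in which the classical estimators lose a power of $\alpha$. It remains optimal in the dependent-noise model of Section~\ref{sec:dep}, where MoM is optimal as well. The estimator requires $\alpha$ and $\delta$, and its constants are large and have not been optimized. An efficient multivariate version is left open.

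\appendix

\section{Proofs for Upper Bounds}\label{app:up}

The first two lemmas show that all fits at a given scale have nearly the same mean, whatever the data are.

\begin{lemma}\label{lem:kernel}
There is a universal constant $A$ such that, for each integer $q\ge1$, some real sine polynomial $H_q(x)=\sum_{j=1}^{2q}c_j\sin(jx)$ satisfies
\[
\sum_{j=1}^{2q}j^3|c_j|\le A,\qquad |H_q(x)-x|\le|x|\,(2|x|)^q\quad\text{for all }x\in\R .
\]
\end{lemma}

\begin{proof}
Fix a smooth $f:[0,1]\to[-1,1]$ with $f=1$ on $[0,1/4]$ and $f(1-y)=-f(y)$. Let $N=2q$, and let $F(y)=\E f(\Bin(N,y)/N)$ be the Bernstein polynomial of $f$. For $r\le N$,
\[
F^{(r)}(y)=\frac{N!}{(N-r)!}\,\E\,\Delta^rf\bigl(\Bin(N-r,y)/N\bigr),
\]
where $\Delta$ is the forward difference with step $1/N$. Hence $\sup|F^{(r)}|\le\sup|f^{(r)}|$ on $[0,1]$ for every $r$. It follows that
\[
D(x)=F\bigl(\sin^2(x/2)\bigr)=\sum_{j=0}^Nd_j\cos(jx)
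\]
has a fourth derivative bounded independently of $q$, so $|d_j|\le Cj^{-4}$ for $j\ge1$. Since $F(1-y)=-F(y)$, we have $D(\pi-x)=-D(x)$, and thus $d_0=0$. Set $H_q(x)=\int_0^xD$. Then $c_j=d_j/j$, which gives the first claim.

With $y=\sin^2(x/2)\le\min\{1,x^2/4\}$ and $r=\lceil N/4\rceil$,
\[
|1-D(x)|\le2\,\P[\Bin(N,y)\ge r]\le2\binom Nr y^r\le2^Ny^{N/4}\le(2|x|)^q .
\]
Integrating gives the second claim.
\end{proof}

\begin{lemma}\label{lem:compare}
Any two fits $(q,z,V)$ and $(q',z',V')$ at the same scale satisfy
$|(z+\E V)-(z'+\E V')|\le(70A+1)\eps$.
\end{lemma}

\begin{proof}
Assume $q\ge q'$, and take $V,V'$ independent. Put $W=(z+V)-(z'+V')$ and $w=\E W$, so that $|W|\le1/8$. For $j\le2q$, condition (F3) for the first fit and (F2) for the second give
\[
|\E\sin(jW)|=|\Im(u_j\bar u_j')|\le h_j|\Im(a_j\bar u_j')|+|u_j-h_ja_j|\le(16+13\sqrt2)\eps j^3\le35\eps j^3 .
\]
Therefore $|\E H_q(W)|\le35A\eps$.

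Since $|16V'|\le1$, both $V$ and $V'$ satisfy (F1) with exponent $q$. Thus
$\|W-w\|_q\le2\|V\|_q+2\|V'\|_q\le\eps^{1/q}/4$, and
\[
\E(2|W|)^q\le(4|w|)^q+\E(4|W-w|)^q\le4|w|+\eps .
\]
Lemma~\ref{lem:kernel} now yields $|w|\le35A\eps+(4|w|+\eps)/8$. Rearranging proves the claim.
\end{proof}

The next lemma is the only probabilistic step in Theorems~\ref{thm:main} and~\ref{thm:vector}. We state it in $\R^d$, with dual norm $\|\cdot\|_*$ and $\bar\kappa=\sup_v\kappa(\langle v,X-\mu\rangle)$. Let $\varphi_n^*$ be the empirical characteristic function of the clean samples.

\begin{lemma}\label{lem:conc}
Let $L_0>0$ satisfy $\eps L_0\ge1600(\mathcal R_n+\bar\kappa)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\sup_{\|t\|_*\le j/L_0}|\varphi_n^*(t)-\varphi_X(t)|\le\frac{\eps j^{3/2}}{100}+\frac{11}{3}\eta j\qquad\text{for all integers }j\ge1 .
\end{equation}
If $d=1$, then $\mathcal R_n\le\bar\kappa$.
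\end{lemma}

\begin{proof}
Fix $j$ and let $T=j/L_0$. The left side of \eqref{eq:event}, call it $U$, is the supremum of the centered empirical averages of the functions $\cos(\langle t,x-\mu\rangle+\vartheta)$, with $\|t\|_*\le T$ and $\vartheta\in\R$. By continuity, a countable family suffices. The centered functions are bounded by $2$. If $\sigma^2$ bounds their variances, Bousquet's inequality \cite{Bousquet} gives, with probability at least $1-e^{-x}$,
\[
U\le\E U+\sqrt{\frac{2x(\sigma^2+4\E U)}n}+\frac{2x}{3n}\le2\E U+\sqrt{\frac{2\sigma^2x}n}+\frac{8x}{3n}.
\]
Symmetrization and the contraction inequality \cite[Thm.~4.12]{LT}, applied to $\sin$ and $\cos-1$, give $\E U\le8T\mathcal R_n$. The inequality $|e^{\ii(a+b)}-1|^2\le2a^2+4|b|$ and the definition of $\kappa$ allow us to take $\sigma^2=2T^2\bar\kappa^2/\eta+4T\bar\kappa$.

Choose $x=j\log(4/\delta)=nj\eta$. Since $\sqrt{8T\bar\kappa j\eta}\le2T\bar\kappa+j\eta$, we obtain
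\[
U\le16T\mathcal R_n+4\sqrt j\,T\bar\kappa+\tfrac{11}3j\eta,
\]
which implies the bound for this $j$. The failure probabilities add up to at most $\sum_j(\delta/4)^j\le\delta$.

If $d=1$, every decomposition $X-\mu=W_1+W_2$ gives $\mathcal R_n\le\|W_1\|_2/\sqrt n+\|W_2\|_1$, and $1/n\le\eta$.
\end{proof}

The last lemma shows that the true signal provides a fit. It allows an approximate decomposition, which we need for dependent noise.

\begin{lemma}\label{lem:truth}
Let $X$ and $Y$ be real variables with mean $\mu$. Let $y_0\in\R$, $\ell>0$, $0\le s\le\ell$, and let $g$ be a real function with $1-s|t|\le g(t)\le1$. Suppose that
\begin{equation}\label{eq:hyp}
\E\Psi_{\ell/s}\Bigl(\frac{|Y-y_0|}\ell\Bigr)\le\eps,\qquad
|\varphi_X(t)-g(t)\varphi_Y(t)|\le\eps|\ell t|^3\ \ \text{for all }t,\qquad
\E|X-\mu|\le5\ell .
\end{equation}
If $L_0\ge500\ell$ and \eqref{eq:event} holds, then $|T_L-\mu|\le K\eps L$ for every $L\ge128L_0$ and every attack.
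\end{lemma}

\begin{proof}
We regard the data, and hence $M$, as fixed.

\emph{The median.} For $|t|\le1/L_0$, \eqref{eq:event} and \eqref{eq:hyp} give
\[
\frac1n\sum_l\bigl(1-\cos(t(X_l^*-\mu))\bigr)\le\frac1{100}+\frac\eps{100}+\frac{11}3\eta\le0.04 .
\]
Average over $t\in[0,1/L_0]$, and use $1-\sin(x)/x\ge1/2$ for $|x|\ge2$. At most $0.08n$ clean samples, and hence at most $0.48n$ contaminated samples, are farther than $2L_0$ from $\mu$. So $|M-\mu|\le2L_0$. Also $|y_0-\mu|\le\E|Y-y_0|\le\ell+\eps\ell$. Therefore $|y_0-M|\le L/32$.

\emph{The candidate.} Round toward zero on the grid $\eps\mathbb Z$. Let $z$ be the rounding of $(y_0-M)/L$. Let $V$ be the rounding of $(Y-y_0)/L$ if $|Y-y_0|<\ell$, and $V=0$ otherwise. Both lie in $G$, and
\begin{equation}\label{eq:couple}
\E\Bigl|z+V-\frac{Y-M}L\Bigr|\le2\eps+\frac1L\E|Y-y_0|\,\I\{|Y-y_0|\ge\ell\}\le3\eps .
\end{equation}
Take $q=\min\{\lceil\ell/s\rceil,q_*\}$. If $q=q_*$, then (F1) holds because $|16V|\le1/2$. Otherwise $q\ge\ell/s$, and (F1) follows from $|16V|^q\le\Psi_{\ell/s}(|Y-y_0|/\ell)$.

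\emph{The Fourier conditions.} Let $w_j=\E e^{\ii j(Y-M)/L}$ and $g_j=g(j/L)$. An attack changes the empirical characteristic function by at most $2\alpha$. By \eqref{eq:event}, \eqref{eq:hyp} and \eqref{eq:couple},
\[
|a_j-g_jw_j|\le2\alpha+\tfrac{11}3\eta j+\tfrac1{100}\eps j^{3/2}+\eps j^3\le5\eps j^3,\qquad |u_j-w_j|\le3\eps j .
\]
Since $g_j$ is real and $|a_j|,|w_j|\le1$, these bounds give (F2). For $j\le2q$ we have $sj\le4\ell\le L/2$, so $g_j\in[1/2,1]$. With $h_j=1/g_j$ we get $|u_j-h_ja_j|\le13\eps j^3$, which gives (F3).

Thus a fit exists, and by \eqref{eq:couple} its estimate is within $3\eps L$ of $\mu$. By Lemma~\ref{lem:compare}, the estimate of any fit is within $(70A+4)\eps L$ of $\mu$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:vector}}\label{app:main}

By the last assertion of Lemma~\ref{lem:conc}, it suffices to prove Theorem~\ref{thm:vector}. Let $b=\sup_vb_\alpha(|Y_v-y_v|,s_v)$, which we may assume finite. Suppose first that $\bar\kappa>0$, and put $\ell=(2b+8\bar\kappa)/\eps$. We verify \eqref{eq:hyp} for each $\langle v,X\rangle$.

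If $\alpha\ge\eta$, then $\ell>b/\alpha$. Hence $\ell\ge s_v$ and $\E\Psi_{\ell/s_v}(|Y_v-y_v|/\ell)\le\alpha$. The function $g=\varphi_{S_v}$ is real, lies between $1-s_v|t|$ and $1$, and makes the factorization exact.

If $\alpha<\eta$, then $\ell\ge4\bar\kappa/\eta$, and we use instead $Y=\langle v,X\rangle$, $y_0=\E Y$, $s=0$ and $g=1$. For any decomposition $W=W_1+W_2$ of $W=Y-y_0$, we have $|W|\,\I\{|W|\ge\ell\}\le4W_1^2/\ell+2|W_2|$. Therefore
\[
\E\Psi_\infty(|W|/\ell)\le\frac{4\bar\kappa^2}{\eta\ell^2}+\frac{2\bar\kappa}\ell\le\eta .
\]

In both cases, $\E|\langle v,X-\mu\rangle|\le2\E|Y-y_0|+s\le5\ell$.

Let $L_0=\max\{500\ell,\,1600(\mathcal R_n+\bar\kappa)/\eps\}$, and let $L\in[128L_0,256L_0)$ be dyadic. On the event \eqref{eq:event}, Lemma~\ref{lem:truth} applies in every direction and shows that $\mu\in J_L$. Hence $J_L$ is nonempty and contains $\dm$. It follows that
\[
\|\dm-\mu\|\le2K\eps L\le C(\mathcal R_n+\bar\kappa+b).
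\]
If $\bar\kappa=0$, then $X$ is constant and \eqref{eq:event} holds for every $L_0$. The same argument with the trivial decomposition and $\ell\to0$ gives $\dm=\mu$. \qed

\subsection{Proof of the upper bounds in Theorem \ref{thm:dep}}\label{app:depup}

Constants in this subsection depend on $B$. We assume $\mu=\E Y=0$ and write $\varphi=\varphi_X$. Conditional symmetry gives
$\Re\varphi(t)=\E\cos(tY)\cos(tS)$ and $\Im\varphi(t)=\E\sin(tY)\cos(tS)$. Hence
\begin{equation}\label{eq:cubic}
|\Im\varphi(t)|\le\E|\sin(tY)-tY|+\tfrac12|t|^3\,\E|Y|S^2\le B|t|^3 .
\end{equation}

\paragraph{The deconvolved mean.}
Apply Lemma~\ref{lem:truth} with the constant signal $0$, $y_0=0$, $g=\Re\varphi$, $s=\E|X|\le2B$ and $\ell=2B\eps^{-1/3}$. Condition \eqref{eq:hyp} follows from \eqref{eq:cubic}. As in Appendix~\ref{app:main}, the error is at most $C(\kappa(X)+\eps\ell)\le C(\sqrt\eta+\alpha^{2/3})$.

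\paragraph{MoM.}
We have $(\Re\varphi(t))^2\le\E\cos^2(tY)\le1-t^2/2+B|t|^3$. Together with \eqref{eq:cubic}, this gives a $t_0>0$ such that
\[
0<1-Ct^2\le\Re\varphi(t)\le|\varphi(t)|\le e^{-t^2/8}\qquad\text{for }|t|\le t_0 .
\]
On this interval, $|\varphi^m-(\Re\varphi)^m|\le mB|t|^3e^{-mt^2/16}$ for $m\ge2$.

We smooth with the symmetric density
\begin{equation}\label{eq:rho}
\rho_s(x)=\frac3{2\pi s}\Bigl(\frac{\sin(x/s)}{x/s}\Bigr)^4 .
\end{equation}
Its variance is $3s^2/4$, and its characteristic function is nonnegative and supported on $[-4/s,4/s]$. Let $U$ be the sum of $m$ independent copies of $X$, and let $S_0$ be independent with density $\rho_{4/t_0}$. Fourier inversion for the density $f$ of $U+S_0$ gives $f\le C/\sqrt m$ and
\[
f(x)\ge\frac1{2\pi}\int(\Re\varphi)^m\varphi_{S_0}\,dt-C\int(m|t|^3+|tx|)e^{-mt^2/16}\,dt\ge\frac c{\sqrt m}-\frac{C(1+|x|)}m .
\]
The inversion formula for distribution functions gives
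\[
\Bigl|\P[U+S_0\le0]-\frac12\Bigr|\le\frac1\pi\int_0^{t_0}\frac{|\Im\varphi^m(t)|}t\,dt\le\frac C{\sqrt m}.
\]

To remove the smoothing, note that for $h\ge0$,
\[
\P[|U-x|\le h]\,\P[|S_0|\le1]\le\P[|U+S_0-x|\le h+1]\le C(1+h)/\sqrt m .
\]
Conditioning on $S_0$ then gives $|\P[U\le x]-\P[U+S_0\le x]|\le\P[|U-x|\le|S_0|]\le C/\sqrt m$. Combining these bounds, there are $u_0,m_0,C>0$ such that
\[
\P\bigl[U/m\le C(1/m+u/\sqrt m)\bigr]\ge\tfrac12+u\qquad\text{for }0\le u\le u_0,\ m\ge m_0 .
\]
The same holds for $-U$.

We finish with the quantile argument of \cite[Thm.~3.1]{dJM}. Take $u=3\alpha m+\sqrt{\eta m}$. The assumptions on $\alpha$ and $\eta$ ensure $u\le u_0$ and $m_0\le m\le n$. There are $k\ge n/(2m)$ blocks. By Hoeffding's inequality, with probability at least $1-\delta$, each of the two one-sided bounds holds for at least $(1/2+3\alpha m)k$ clean block means. The attack changes at most $\alpha n\le2\alpha mk$ of them. So the error of MoM is at most $C(1/m+3\alpha\sqrt m+\sqrt\eta)\le C'(\alpha^{2/3}+\sqrt\eta)$. \qed

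\section{Proofs for Lower Bounds}\label{app:low}

\begin{lemma}\label{lem:two}
Let $P,P'\in\cP$. If $\TV(P,P')\le\alpha/4$ or $\KL(P',P)\le\eta/4$, then $\cE(\cP)\ge|\mu_P-\mu_{P'}|/2$.
\end{lemma}

\begin{proof}
An estimator with a smaller error would distinguish $P$ from $P'$ with error probabilities that sum to at most $2\delta$.

In the first case, couple the two samples coordinatewise and optimally. By Markov's inequality, with probability at least $3/4$ they differ in at most $\alpha n$ places. On that event the adversary turns the sample from $P$ into the sample from $P'$. This forces $2\delta\ge3/4$.

In the second case, the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsybakov} forces $2\delta\ge\frac12e^{-n\eta/4}=\frac12(\delta/4)^{1/4}$. Both conclusions are false for $\delta\le1/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

For a member of $\cP(Z,s)$ we have $\E|S|\le s$ and $b_\alpha(|Y-y_0|,s)\le b_\alpha(Z,s)$. Also
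$\kappa(X-\mu)\le2\kappa(Y-y_0)+\kappa(S)\le2\kappa(Z)+s\sqrt\eta$. Theorem~\ref{thm:main} gives the upper bound. We obtain each term of the lower bound from Lemma~\ref{lem:two}.

\paragraph{The sampling terms.}
The pair $N(0,s^2)$, $N(s\sqrt\eta/2,s^2)$ has divergence at most $\eta/8$, which gives the term $s\sqrt\eta$.

If $\P[Z>0]>\eta$, choose $\tau>0$ with $\E\min\{Z/\tau,1\}^2=\eta$ and set $\theta=\frac12\min\{Z/\tau,1\}$. Otherwise set $\theta=\frac12\I\{Z>0\}$. Let $P$ and $P'$ be the laws of $\xi Z$, where the sign $\xi$ has conditional mean $0$ and $\theta$, respectively, given $Z$. Bounding $\KL$ by the $\chi^2$-divergence gives $\KL(P',P)\le\E\theta^2\le\eta/4$. The means differ by $\E Z\theta$. In the first case, truncation at $\tau$ gives
\[
\kappa(Z)\le\eta\tau+\E Z\,\I\{Z>\tau\}\le4\,\E Z\theta .
\]
In the second case, $\kappa(Z)\le\E Z=2\,\E Z\theta$.

\paragraph{The bias.}
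Write $b_\alpha(Z,s)=2\alpha\ell$. If $\ell\le2s$, use $N(0,s^2)$ and $N(\alpha s/2,s^2)$, whose total variation distance is at most $\alpha/4$. Otherwise $q=\ell/s\in(2,\infty]$, and $\E\Psi_q(Z/\ell)>\alpha$ by the definition of $b_\alpha$. Let $\gamma=1/70$. One of the following cases occurs.

\emph{Case 1: $\E\Psi_q(Z/\ell)\I\{Z\ge\gamma\ell\}>\alpha/2$.}
Since $\Psi_q(u)\le u$, we have $\E Z\,\I\{Z\ge\gamma\ell\}>\alpha\ell/2$. Enlarging the probability space if needed, choose an event $E\subseteq\{Z\ge\gamma\ell\}$ of probability $\min\{\alpha/4,\P[Z\ge\gamma\ell]\}$. The laws of $0$ and $Z\,\I_E$ belong to the class and are within $\alpha/4$ in total variation. Their means differ by at least $\gamma\alpha\ell/4$.

\emph{Case 2: $q<\infty$ and $\E(Z/\ell)^q\,\I\{Z<\gamma\ell\}>\alpha/2$.}
This expectation is at most $\int_0^\gamma qu^{q-1}\P[Z\ge u\ell]\,du$. So there is $u\in(0,\gamma)$ with $qu^{q-1}\P[Z\ge u\ell]>\alpha/2$. Let $N=\lfloor q\rfloor-1\ge1$. Then $N\le q-1$ and $q\le3N$, which gives
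\begin{equation}\label{eq:mass}
\P[Z\ge u\ell]>\frac{\alpha u^{-N}}{6N}\ge\alpha(6u)^{-N}.
\end{equation}

Put $x_*=\gamma\ell$ and $x_k=u\ell\cos(k\pi/N)$ for $0\le k\le N$. Let $\lambda_k$ be the value at $x_*$ of the Lagrange basis polynomial of the node $x_k$. With $\mathbf d_x$ the unit mass at $x$, define $\nu_0=\sum_k\lambda_k\mathbf d_{x_k}$. Then $\nu_0$ and $\mathbf d_{x_*}$ have the same moments up to order $N$. Since $x_*$ lies to the right of all nodes, $\lambda_k$ has sign $(-1)^k$. Interpolating the Chebyshev polynomial $\mathsf T_N$ therefore gives the total variation norm
\[
1\le\|\nu_0\|=\sum_k(-1)^k\lambda_k=\mathsf T_N(\gamma/u)\le(2\gamma/u)^N .
\]

The signed measure $\nu=\frac\alpha8(\nu_0-\mathbf d_0)$ has total mass zero and is supported on $[-u\ell,u\ell]$. By \eqref{eq:mass}, its positive and negative parts $\nu_\pm$ have a common mass
\[
\omega\le\tfrac\alpha8(2\gamma/u)^N\le\P[Z\ge u\ell].
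\]
Hence the variables $Y_\pm$ with laws $(1-\omega)\mathbf d_0+\nu_\pm$ satisfy the envelope condition with $y_0=0$. Their means differ by $\int x\,d\nu=\alpha\gamma\ell/8$.

Add to both an independent noise $S$ with the density $\rho_s$ of \eqref{eq:rho}. This density is an entire function of exponential type $4/s$. Bernstein's inequality in $L^1$ \cite[Thm.~11.3.3]{Boas} gives $\|\rho_s^{(N)}\|_{L^1}\le(4/s)^N$. Expand $\rho_s(\cdot-x)$ in powers of $x$ up to degree $N-1$. The remainder has $L^1$ norm at most $(4|x|/s)^N/N!$, and $\nu_0-\mathbf d_{x_*}$ annihilates the polynomial part. Since $\int|x|^N\,d|\nu_0|\le(2\gamma\ell)^N$,
\[
\|(\nu_0-\mathbf d_{x_*})*\rho_s\|_{L^1}\le\frac{2(8\gamma q)^N}{N!}\le2(24e\gamma)^N\le2 .
\]
Also $\|(\mathbf d_{x_*}-\mathbf d_0)*\rho_s\|_{L^1}\le2$. Thus $\|\nu*\rho_s\|_{L^1}\le\alpha/2$, and the laws of $Y_\pm+S$ are within $\alpha/4$ in total variation.

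In every case, Lemma~\ref{lem:two} gives $\cE(\cP(Z,s))\ge c\,b_\alpha(Z,s)$. \qed

\subsection{Proof of Theorem \ref{thm:classical}}\label{app:classical}

\paragraph{MoM.}
For a Bernoulli distribution with parameter $1/(4m)$, the median of the block mean is $0$, so the bias is at least $1/(4m)$. Next let $Q=(1-\alpha)N(0,1)+\alpha\mathbf d_x$. As $x\to\infty$, the probability that a block mean is at most $\alpha\sqrt m$ tends to
\[
(1-\alpha)^m\,\P[N(0,1)\le\alpha m]\le e^{-\alpha m}(\tfrac12+0.4\,\alpha m)<\tfrac12 .
\]
The bias is therefore at least $\max\{1/(4m),\alpha\sqrt m\}\ge\alpha^{2/3}/4$.

\paragraph{The trimmed mean.}
If $\beta>1/24$, a Bernoulli distribution with parameter $1/24$ gives bias $1/24$. Suppose $\beta\le1/24$. Let $Y$ equal $1$ with probability $1/3$ and $-1/2$ otherwise. Let $S$ equal $\pm2$ with probability $3\beta$ each and $0$ otherwise. Then $Y+S$ is centered, and trimming removes mass $\beta$ at $3$ and at $-5/2$. So the bias is at least $\beta/2$.

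Next let $Y=0$, and let $S$ equal $\pm a$ with probability $\beta+\alpha$ each and $0$ otherwise, where $a=(2(\beta+\alpha))^{-1/2}$. Moving mass $\alpha$ from $-a$ to $0$ raises the trimmed mean to at least $\alpha a$. Finally, $\max\{\beta/2,\alpha a\}\ge\alpha^{2/3}/2$.

\paragraph{M-estimators.}
We construct $P,P_1,P_2\in\cP(1,1)$ with bounded support such that
\begin{equation}\label{eq:mix}
\mu_P=0,\qquad\mu_{P_1}=\mu_{P_2}=\theta\ge c\alpha^{4/5},\qquad\TV\bigl(P,\tfrac12(P_1+P_2)\bigr)\le\alpha/4 .
\end{equation}
This suffices. If $T(P_1)\le\theta/2$ or $T(P_2)\le\theta/2$, the bias is at least $\theta/2$. Otherwise, monotonicity of $\psi$ and linearity of the integral give $T(\frac12(P_1+P_2))>\theta/2$, and this mixture is a contamination of $P$.

Let $Y$ have density $f(y)=\frac12+\frac1{16}(5y^3-3y)$ on $[-1,1]$. There $f\ge3/8$, and $\E Y=0$, $\E Y^2=1/3$, $\E Y^3=1/70$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported on $[-3/4,3/4]$. For large $L$, let
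\[
g(x)=L^{-4}|x|\,\chi(x/L),\qquad\omega=\int g\le L^{-2},\qquad\text{so that}\quad\int x^2g\le\tfrac16 .
\]
Let $S$ be independent of $Y$ with law $(1-\omega)\mathbf d_0+g(x)\,dx$, and let $P$ be the law of $Y+S$. Its density is $(1-\omega)f+g_{\rm e}+g_{\rm o}$, where $g_{\rm e}$ and $g_{\rm o}$ are the even and odd parts of $g*f$. In particular,
\[
g_{\rm o}(x)=\tfrac12\E[g(x-Y)-g(x+Y)].
\]

Away from the origin, $|g'''|\le CL^{-6}$. Since $\E Y=0$, Taylor's formula gives $|g_{\rm o}(x)|\le CL^{-6}$ for $|x|>1$. Hence $\int_{|x|>1}|g_{\rm o}|\le CL^{-5}$.

For $|x|\le1$ we have $g_{\rm o}(x)=\frac12L^{-4}\E[|x-Y|-|x+Y|]$, so $|g_{\rm o}(x)|\le L^{-4}$. The identity $\int_{-1}^1x|x-y|\,dx=y^3/3-y$, valid for $|y|\le1$, gives $\int_{-1}^1xg_{\rm o}(x)\,dx=L^{-4}/210$. Thus $f_1=(1-\omega)f+g_{\rm o}\I_{[-1,1]}$ has mass $1-\omega$ and barycenter
\[
\theta=\frac{L^{-4}}{210(1-\omega)} .
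\]

Let $h$ be the uniform density on $[\theta-\frac34,\theta+\frac34]$. Define $P_1$ and $P_2$ by the densities
\[
2g_{\rm e}(\cdot-\theta)+(1-2\omega)h\qquad\text{and}\qquad2f_1-(1-2\omega)h .
\]
Both have mass one and mean $\theta$. For large $L$, the first is symmetric about $\theta$ with variance at most $2(\frac16+\frac\omega3)+\frac3{16}<1$. The second is supported on $[-1,1]$, where it is at least $\frac34(1-\omega)-2L^{-4}-\frac23>0$. So both distributions belong to $\cP(1,1)$. Finally,
\[
2\TV\bigl(P,\tfrac12(P_1+P_2)\bigr)\le\int_{|x|>1}|g_{\rm o}|+\theta\,\|g'\|_{L^1}\le CL^{-5}.
\]
Taking $L$ to be a large constant times $\alpha^{-1/5}$ gives \eqref{eq:mix}. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:dep}}\label{app:deplow}

A $\{-1,1\}$-valued variable with mean $\theta$ has variance $1-\theta^2$ and third absolute central moment $1-\theta^4$. It is thus an admissible signal if $|\theta|\le1/2$. With $S=0$, the means $0$ and $\sqrt\eta/2$ give divergence at most $\eta/4$. Lemma~\ref{lem:two} yields the term $\sqrt\eta$.

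For the bias, let $\omega=(\alpha/2)^{2/3}\le1/2$ and $L=\omega^{-1/2}$, and define
\[
P_\pm=\tfrac12\mathbf d_{-1}+\tfrac{1-\omega}2\mathbf d_1+\tfrac\omega2\,\mathrm{Unif}[\pm1-L,\ \pm1+L].
\]
On the two atoms take $S=0$. On the uniform component take $Y=\pm1$ and $S$ uniform on $[-L,L]$. Then $S$ is conditionally symmetric, and $\E[S^2\mid Y]\le\omega L^2/3\le1$. The means are $0$ and $-\omega$, so $P_\pm\in\cP_{\mathrm{dep}}^B$. Moreover, $\TV(P_+,P_-)=\omega/(2L)=\alpha/4$. Lemma~\ref{lem:two} gives $\cE(\cP_{\mathrm{dep}}^B)\ge\omega/2\ge c\alpha^{2/3}$. \qed

\end{document}
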